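# INERTIA OF THE LAGRANGIAN HESSIAN AND THE COMPLEXITY OF 0-1 QUADRATIC PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A 0-1 quadratic programming problem is solvable in polynomial time when its Lagrangian Hessian at the optimum is positive definite. We determine, unless P = NP, how many negative eigenvalues an invertible Hessian may have before tractability is lost. With no further assumption, one negative eigenvalue already makes the problem strongly NP-hard. In particular, max-cut has no polynomial-time approximation scheme on simple graphs whose Goemans–Williamson dual matrix has exactly one negative eigenvalue and a one-dimensional kernel at every maximum cut. Under the extended global optimality condition of Lu, Wang, Xing and Fang, the problem is solvable in polynomial time with one negative eigenvalue and is NP-hard with two; the latter reduction uses exponentially large coefficients. Unconditionally, no cone with a polynomial-size semidefinite representation makes their conic method exact on all instances with two negative eigenvalues that satisfy the condition.

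**1. Introduction.** We consider the problem

$$\min\ F(x)=\tfrac12x^TQx+c^Tx\qquad\text{s.t. } x\in\{0,1\}^n, \tag{QIP}$$

where $Q$ is symmetric and the polynomial $F$ has integer coefficients. A constant term may be added when convenient.

QIP contains the max-cut problem and is NP-hard, so much work has gone into finding solvable sub-classes. Some rest on a low rank of $Q$ [1], and others on duality. Every feasible point $x$ determines a unique multiplier $\lambda$ for the constraints $x_i^2=x_i$, and hence a Lagrangian Hessian $H(x)=Q+2\,\mathrm{Diag}(\lambda)$. Fang et al. [7] showed that the canonical dual solves QIP when $H(x^*)$ is positive definite at the optimum $x^*$.

Lu et al. [13] weakened this requirement to copositivity of $H(x^*)$ on the feasible directions at $x^*$, which they called the Extended Global Optimality Condition (EGOC in short). They gave a conic algorithm, solved examples with indefinite Hessians, and proposed to enlarge the solvable class through better computable cones. Related conditions for quadratically constrained problems appear in [5, 12].

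How far can the positive definite condition be relaxed? Singular Hessians cause a known difficulty, as the subset sum objective $(a^Tx-b)^2$ shows; see [3, 6] for max-cut. We settle the question for invertible Hessians, in terms of the number of negative eigenvalues. In the following table the algorithm receives only $Q$ and $c$.

| Negative eigenvalues of the invertible matrix $H(x^*)$ | $x^*$ is optimal | $x^*$ satisfies the EGOC |
|---|---|---|
| 0 | polynomial [7] | polynomial [7] |
| 1 | strongly NP-hard | polynomial |
| any fixed $k\ge2$ | strongly NP-hard | NP-hard |

Both hardness results come from reformulations that apply to every instance of QIP. Thus an arbitrary instance can be brought within one eigenvalue of the positive definite condition, and it can also be made to satisfy the EGOC with two negative eigenvalues.

The closest earlier results concern continuous problems. Quadratic programming with one negative eigenvalue is NP-hard [14, 15], but has a fully polynomial approximation scheme [18]. Copositivity can be tested in polynomial time with one negative eigenvalue [10, 19] and is co-NP-complete with two [19]. A similar boundary holds for local minimization [20].

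In those results the matrix is part of the input. Here it depends on the unknown solution, and the inertia of $Q$ itself carries no information because its diagonal can be shifted freely. A reduction must therefore control exponentially many Hessians at once. Our main tool does this by adding terms that vanish on a set of linear equations. Such terms are used in convex reformulation to change curvature [4]. We use them to change the multipliers, differently at each feasible point.

Section 2 develops this tool. Section 3 treats one negative eigenvalue and the max-cut problem. Section 4 treats two negative eigenvalues under the EGOC. Section 5 gives the polynomial-time algorithm, and Section 6 lists what remains open.

**2. Lagrangian Hessians and lifted problems.** We write $[n]=\{1,\dots,n\}$ and let $e$ be the all-ones vector. The symbol $\circ$ denotes the entrywise product, and $\oplus$ denotes addition modulo 2 or symmetric difference. For a polynomial $f$, $V(f)$ is its minimum over 0-1 points, and $\rho(f)$ is one plus the sum of the absolute values of its coefficients. We put $\beta=1+\sum_{i,j}|Q_{ij}|+\sum_i|c_i|$.

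The Lagrangian of QIP is $L(x,\lambda)=F(x)+\sum_i\lambda_i(x_i^2-x_i)$. Fix $\bar x\in\{0,1\}^n$ and let $\sigma=e-2\bar x$. The equation $\nabla_xL(\bar x,\lambda)=0$ has the unique solution

$$\lambda(\bar x)=\sigma\circ(Q\bar x+c),$$

which is the extended critical point associated with $\bar x$ in [13]. Let $H(\bar x)=Q+2\,\mathrm{Diag}(\lambda(\bar x))$, and let $F_2$ be the homogeneous quadratic part of $F$. We call

$$\mathcal Q_F(h)=\tfrac12h^TH(\bar x)h=F_2(h)+\sum_i\sigma_i\,\partial_iF(\bar x)\,h_i^2 \tag{1}$$

the *Lagrangian form* of $F$ at $\bar x$. It is linear in $F$, and

$$L(\bar x+h,\lambda(\bar x))=F(\bar x)+\mathcal Q_F(h). \tag{2}$$

Since $H_{ii}(\bar x)=2\,(F(\bar x\oplus e_i)-F(\bar x))$, the Hessian depends only on the values of $F$ at 0-1 points.

**Definition 2.1.** The *index* of $\bar x$ is the number of negative eigenvalues of $H(\bar x)$. The point is *nondegenerate* if $H(\bar x)$ is invertible.

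Let $T(\bar x)=\{h\mid\sigma\circ h\ge0\}$, and let $D_{n+1}$ be the cone of quadratic polynomials that are nonnegative on $[0,1]^n$. The condition of [13] asks that $L(\cdot,\lambda(x^*))-F(x^*)\in D_{n+1}$. By (2), it can be stated as follows.

**Extended Global Optimality Condition.** *At the point $x^*\in\{0,1\}^n$, $\mathcal Q_F(h)\ge0$ for all $h\in T(x^*)$.*

Such a point is optimal. We say that the condition holds *strictly* if $\mathcal Q_F(h)>0$ for all nonzero $h\in T(x^*)$.

**Example 1.** Both $x_1+9x_2-8x_1x_2$ and $x_1+x_2+4x_1x_2$ have the unique minimizer $0$. Their Hessians there are

$$\begin{bmatrix}2&-8\\-8&18\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}2&4\\4&2\end{bmatrix}.$$

Both are invertible with one negative eigenvalue. The first violates the EGOC at $h=(2,1)$, while the second satisfies it strictly.

We now lift QIP using local variables of Sherali–Adams type [17]. Let $r\in\{2,4\}$, assume $n\ge4$, and let $\mathcal W$ be the family of nonempty subsets of $[n]$ of size at most $r$. Introduce a variable $y_{W,\alpha}$ for each $W\in\mathcal W$ and $\alpha\subseteq W$. When $|W|\ge2$, also introduce a variable $y_{W,\alpha,\alpha'}$ for each unordered pair of distinct subsets $\alpha,\alpha'$ of $W$. There are $N=\Theta(n^r)$ variables. Let $Ay=b$ be the system

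$$\sum_{\alpha\subseteq W}y_{W,\alpha}=1,\qquad y_{S,\gamma}=\sum_{\alpha\subseteq W,\ \alpha\cap S=\gamma}y_{W,\alpha},\qquad y_{W,\alpha,\alpha'}=y_{W,\alpha}+y_{W,\alpha'},$$

where the middle equation is imposed for all $S\subset W$ in $\mathcal W$ and all $\gamma\subseteq S$.

Write $x_W=\{i\in W\mid x_i=1\}$. The 0-1 solutions of the system are exactly the points $y(x)$, $x\in\{0,1\}^n$, in which $y_{W,\alpha}=1$ if and only if $\alpha=x_W$. Let $\hat F(y)$ be obtained from $F$ by substituting $y_{\{i\},\{i\}}$ for $x_i$.

Fix $\bar x$ and put $v=y(\bar x)$. For $h\in\mathbb R^N$ define

$$\pi_{W,p}=h_{W,\,\bar x_W\oplus p}\quad(p\subseteq W),\qquad u_S=\pi_{S,S}\quad(S\in\mathcal W),\qquad u_\emptyset=0.$$

We abbreviate $u_{\{i\}}$ and $u_{\{i,j\}}$ to $u_i$ and $u_{ij}$. For $h\in\ker A$ and $S,p\subseteq W$, the equations and Möbius inversion give

$$u_S=\sum_{S\subseteq p'\subseteq W}\pi_{W,p'},\qquad \pi_{W,p}=\sum_{p\subseteq S'\subseteq W}(-1)^{|S'\setminus p|}u_{S'}. \tag{3}$$

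Conversely, the second formula defines an element of $\ker A$ for every $u\in\mathbb R^{\mathcal W}$. Hence $u$ is a coordinate system on $\ker A$, and $\|h\|_\infty\le30\|u\|_\infty$ there.

Let $\mathcal U$ be the cone of those $u$ that correspond to $\ker A\cap T(v)$. On $\mathcal U$ we have $\pi_{W,p}\ge0$ whenever $p\ne\emptyset$.

On $\ker A$ we have $h_{\{i\},\{i\}}=\sigma_iu_i$. Therefore the Lagrangian form of $\hat F$ at $v$ restricts to

$$M(u)=\sum_{i,j}M_{ij}u_iu_j,\qquad M_{ij}=\tfrac12\sigma_i\sigma_jH_{ij}(\bar x),\qquad |M(u)|\le2\beta\sum_iu_i^2. \tag{4}$$

For $S,S'\in\mathcal W$ with $W=S\cup S'\in\mathcal W$, define

$$\Delta_{S,S'}=u_Su_{S'}-u_W^2=\sum_{p\supseteq S,\ q\supseteq S',\ p\ne q}\pi_{W,p}\,\pi_{W,q}. \tag{5}$$

The second equality follows from (3), since $p=q$ forces $p=W$. The sum has at most 16 terms. We write $\Delta_{ij}=u_iu_j-u_{ij}^2$ for the case of two singletons. The next lemma realizes these forms at all feasible points simultaneously.

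**Lemma 2.2.** *For such $S$ and $S'$ there is an integer quadratic polynomial $g_{S,S'}$, independent of $\bar x$, that vanishes on $\{y\mid Ay=b\}$ and whose Lagrangian form at every $y(\bar x)$ equals $2\Delta_{S,S'}$ on $\ker A$. The size $\rho(g_{S,S'})$ is bounded by an absolute constant.*

*Proof.* For distinct nonempty $p,q\subseteq W$, consider

$$\sum_{\alpha\subseteq W}y_{W,\alpha}\,\ell_\alpha(y),\qquad \ell_\alpha(y)=y_{W,\alpha\oplus p,\alpha\oplus q}-y_{W,\alpha\oplus p}-y_{W,\alpha\oplus q}.$$

Each $\ell_\alpha$ vanishes on $\{Ay=b\}$ and on $\ker A$. So the quadratic part contributes nothing to (1) on $\ker A$.

The gradient at $v$ is $\sum_\alpha v_{W,\alpha}\nabla\ell_\alpha=\nabla\ell_{\bar x_W}$, and the three variables of $\ell_{\bar x_W}$ are zero at $v$. By (1), the Lagrangian form on $\ker A$ is

$$(\pi_{W,p}+\pi_{W,q})^2-\pi_{W,p}^2-\pi_{W,q}^2=2\pi_{W,p}\pi_{W,q}.$$

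Summing over the pairs $(p,q)$ in (5) gives $g_{S,S'}$. □

Given integers $a_{S,S'}$, put

$$f=\hat F+\sum a_{S,S'}\,g_{S,S'},\qquad \Psi(u)=M(u)+2\sum a_{S,S'}\Delta_{S,S'}.$$

Then $\Psi$ is the Lagrangian form of $f$ at $v$, restricted to $\ker A$. We remove the linear equations by a penalty:

$$G(y)=f(y)+K\|Ay-b\|_2^2,\qquad K=C\rho(f)^2. \tag{6}$$

**Lemma 2.3.** *If the absolute integer constant $C$ is large enough, the following statements hold.*

*(i) $G(y(x))=F(x)$ for all $x\in\{0,1\}^n$, and $G$ exceeds all these values at every other 0-1 point.*

*(ii) Suppose that $\Psi(u)\ge\|u\|_\infty^2$ on a subspace of codimension $k$, and that $\Psi$ is negative definite on a subspace of dimension $k$. Then $v$ is nondegenerate of index $k$ for $G$.*

*(iii) If $\Psi(u)\ge\|u\|_\infty^2$ on $\mathcal U$, then $v$ satisfies the EGOC strictly for $G$.*

*Proof.* Write $\rho=\rho(f)$. Part (i) holds because $|f|<\rho$ at 0-1 points, while a violated equation costs at least $K$.

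At $v$ we have $\mathcal Q_G(h)=\mathcal Q_f(h)+K\|Ah\|_2^2$. By (1), the symmetric bilinear form of $\mathcal Q_f$ is bounded by $3\rho\|h\|_\infty\|h'\|_\infty$.

Given $h\in\mathbb R^N$, let $h^0\in\ker A$ have the same coordinates $u$. We claim that

$$d:=\|h-h^0\|_\infty\le C_0\|Ah\|_\infty$$

for an absolute constant $C_0$. Fix $W$ and consider only the variables attached to subsets of $W$. The homogeneous equations among them, together with $u_S=0$ for $S\subseteq W$, have only the zero solution by (3). There are finitely many such systems, since $|W|\le4$. Applying them to $h-h^0$ proves the claim.

Suppose also that $h\in T(v)$, and let $\bar y$ be the average of all $y(x)$. The entries of $\bar y$ lie in $[1/16,1/2]$. Hence

$$h^1=h^0+16d\,(\bar y-v)\in\ker A\cap T(v),\qquad \|h-h^1\|_\infty\le17d.$$

In case (ii), let $h$ range over the subspace of codimension $k$ in $\mathbb R^N$ on which $u$ belongs to the given subspace, and put $h'=h^0$. In case (iii), let $h$ range over $T(v)$ and put $h'=h^1$. Let $u'$ be the coordinates of $h'$ and let $d'=\|h-h'\|_\infty\le17C_0\|Ah\|_2$. In both cases, for $C$ large,

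$$\mathcal Q_G(h)\ge\|u'\|_\infty^2-180\rho\|u'\|_\infty d'-3\rho d'^2+K\|Ah\|_2^2\ge\tfrac12\|u'\|_\infty^2+\|Ah\|_2^2.$$

The last expression is positive unless $h=0$. This proves (iii), and it gives at least $N-k$ positive eigenvalues in (ii). The negative definite subspace lies in $\ker A$, where the penalty vanishes, so the other $k$ eigenvalues are negative. □

**3. One negative eigenvalue and the max-cut problem.** The first reformulation gives the same inertia to all lifted feasible points.

**Theorem 3.1.** *From any instance $F$ of QIP one can construct in polynomial time an instance $G$ with $O(n^2)$ variables and with $\rho(G)$ polynomial in $n$ and $\beta$, such that:*

*(a) $V(G)=V(F)$, and the minimizers of $G$ are the points $y(x)$ with $x$ optimal for $F$;*

*(b) every point $y(x)$ is nondegenerate of index one for $G$.*

*Consequently, QIP is strongly NP-hard even when every optimal solution is nondegenerate of index one.*

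*Proof.* Take $r=2$, $\theta=2\beta+1$ and $f=\hat F-\theta\sum_{i<j}g_{\{i\},\{j\}}$. At every $\bar x$,

$$\Psi(u)=M(u)+\theta\sum_iu_i^2+2\theta\sum_{i<j}u_{ij}^2-\theta\Big(\sum_iu_i\Big)^2.$$

By (4), $\Psi(u)\ge\|u\|_\infty^2$ on the hyperplane $\sum_iu_i=0$. At the vector with $u_1=u_2=1$ and all other coordinates zero, $\Psi\le4\beta-2\theta<0$. Lemma 2.3 gives (a) and (b). For the last statement, start from unweighted max-cut. □

We next transfer this result to graphs. For a symmetric matrix $J$ with zero diagonal and a vector $s$ with entries $\pm1$, let

$$E(s)=\tfrac12s^TJs,\qquad d_i(s)=-s_i(Js)_i,\qquad Z(s)=J+\mathrm{Diag}(d(s)).$$

Then $Z(s)s=0$, and flipping $s_i$ increases $E$ by $2d_i(s)$. If $J$ is the adjacency matrix of a graph, the minimizers of $E$ are the maximum cuts. In that case $Z(s)$ is the dual matrix of the Goemans–Williamson relaxation [8] associated with $s$: it is positive semidefinite exactly when $ss^T$ solves the relaxation.

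The next lemma combines two standard devices, a double cover and a blow-up by incidence graphs.

**Lemma 3.2.** *From an instance $G$ of QIP with $N$ variables one can construct a simple graph, in time polynomial in $N$ and $\rho(G)$, with the following properties.*

*(a) The size of a maximum cut determines $V(G)$.*

*(b) For every maximum cut $s$, $Z(s)$ has the same number of negative eigenvalues as the Hessian of $G$ at some minimizer, and exactly one more zero eigenvalue.*

*(c) From a cut of at least $1-\varepsilon$ times the maximum size one can compute in polynomial time a 0-1 point $y$ with $G(y)\le V(G)+\varepsilon(12\rho(G)+N+1)+\frac12$.*

*Proof.* Substitute $y_i=(1-s_0s_i)/2$. Then $4G=E(s)+\text{const}$ for an integer matrix $J$ with $\sum_{i<j}|J_{ij}|\le3\rho(G)$. Deleting row and column $0$ of $Z(s)$ leaves the Hessian of $G$ at $y$, as a comparison of entries shows. Since $Z(s)s=0$, the matrix $Z(s)$ is congruent to this Hessian bordered by a zero row and column.

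First we make the weights nonnegative. Write $J=J^+-J^-$ with entrywise positive and negative parts. Let $R$ be diagonal with $R_{ii}=1+\sum_j|J_{ij}|$, and put

$$J'=\begin{bmatrix}J^+&J^-+R\\ J^-+R&J^+\end{bmatrix}.$$

Primes will mark the quantities associated with $J'$. The total weight is $\omega=\sum_{i<j}J'_{ij}\le12\rho(G)+N+1$.

If the two copies of a vertex have equal signs, flipping one of them lowers $E'$. So all minimizers have the form $(s,-s)$. At such a point,

$$E'=2E(s)-\operatorname{tr}R,\qquad d'_i=d_i(s)+R_{ii}\ge1\ \text{ for both copies of } i.$$

The matrix $Z'$ acts as $Z(s)$ on vectors $(h,-h)$. On vectors $(h,h)$ it acts as $J^++J^-+\mathrm{Diag}(d(s))+2R$, which is strictly diagonally dominant with positive diagonal. Thus only positive eigenvalues have been added.

Next we remove the weights. Choose a prime $q$ with $16\omega^2<q\le32\omega^2$, and replace each vertex by a copy of $\mathbb F_q^2$. For $i<j$, join $(a_1,a_2)$ in copy $i$ to $(a_1',a_2')$ in copy $j$ when

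$$a_2+a_2'-a_1a_1'\in\{1,\dots,J'_{ij}\}.$$

Each residue on the right defines a $q$-regular bipartite graph. Its biadjacency matrix $P$ satisfies $PP^T=qI+ee^T-I_q\otimes ee^T$. Hence the block between copies $i$ and $j$ is $qJ'_{ij}$-regular and has norm at most $J'_{ij}\sqrt q$ on $e^\perp$. The resulting simple graph has $q^3\omega$ edges.

Consider a cut of this graph. Let $t_i\in[-1,1]$ be its mean on copy $i$, and let $\gamma=\max_i(1-t_i^2)$. Its component orthogonal to $e$ on any copy has squared norm at most $q^2\gamma$. Therefore its energy $E''$ satisfies

$$E''\ge q^3\big(E'(t)-\gamma\omega/\sqrt q\big), \tag{7}$$

with equality when $\gamma=0$.

The value $E'(t)$ is the expectation of $E'$ at independent signs with means $t_i$. No two minimizers of $E'$ differ in a single sign. So this random point fails to be a minimizer with probability at least $\max_i(1-|t_i|)/2\ge\gamma/4$, and $E'(t)\ge\min E'+\gamma/4$. Since $\omega/\sqrt q<1/4$, the maximum cuts are exactly the minimizers of $E'$ repeated on each copy. This proves (a).

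At a maximum cut, the dual matrix acts as $qZ'$ on vectors that are constant on each copy. On the orthogonal complement its eigenvalues are at least $q-\omega\sqrt q>0$. This proves (b).

For the cut in (c), inequality (7) gives $E'(t)\le\min E'+2\varepsilon\omega+1/4$. Round $t$ one coordinate at a time, and then make the two copies of each vertex opposite, never increasing $E'$. As $E'=8G+\text{const}$ at the resulting point, (c) follows. □

**Theorem 3.3.** *Let $\mathcal G$ be the class of simple graphs for which $Z(s)$ has exactly one negative eigenvalue and a one-dimensional kernel at every maximum cut $s$. Computing the size of a maximum cut is NP-hard on $\mathcal G$. Moreover, there is an $\varepsilon>0$ such that, unless P = NP, no polynomial-time algorithm finds a cut of at least $1-\varepsilon$ times the maximum size for every graph in $\mathcal G$.*

*Proof.* The first statement follows from Theorem 3.1 and Lemma 3.2.

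By the PCP theorem [2], there is a $\delta_0>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates more than $\delta_0m$ clauses. Given a formula, put

$$F_0=\sum_{\text{clauses}}(\ell_1+\ell_2+\ell_3-1-z_1-z_2)^2,$$

where $\ell_1,\ell_2,\ell_3$ are the literals of the clause and $z_1,z_2$ are two new 0-1 variables for that clause. Then $F_0$ is at least the number of violated clauses, and it has a zero exactly when the formula is satisfiable. Add two variables $x_1,x_2$ that do not occur in $F_0$.

Let $G_1$ be the reformulation in Theorem 3.1 of the zero function in all these variables. On 0-1 points, $G_1$ is nonnegative and vanishes exactly at the points $y(x)$. Put

$$G=K'\hat F_0+G_1,\qquad K'=\rho(G_1)+N+1.$$

Suppose that the formula is satisfiable. The minimizers of $G$ are then the points $y(x)$ with $F_0(x)=0$. At such a point the gradient of $\hat F_0$ vanishes, so its Lagrangian form is positive semidefinite. Adding it to that of $G_1$ leaves at least $N-1$ positive eigenvalues. It also vanishes on the negative direction $u_1=u_2=1$ used in Theorem 3.1. So every minimizer of $G$ is nondegenerate of index one, and the graph given by Lemma 3.2 belongs to $\mathcal G$.

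We have $12\rho(G)+N+1=O(K'm)$ and $G\ge K'\hat F_0$ on 0-1 points. By Lemma 3.2(c), a cut of at least $1-\varepsilon$ times the maximum size yields an assignment violating at most $O(\varepsilon m)+\frac12$ clauses. For small $\varepsilon$ and large $m$, this is less than $\delta_0m$. Running the supposed algorithm for its polynomial time bound and checking the assignment would therefore distinguish the two cases. □

**4. Two negative eigenvalues and conic programming.** In this section $r=4$. The forms $\Delta_{S,S'}$ are nonnegative on $\mathcal U$, so adding them promotes copositivity, but each brings negative directions. We will dominate all of them on $\mathcal U$ by a single form of rank three. The use of rapidly growing weights for this purpose goes back to [14, 15].

Let $w_i=3^{i-1}$ and define

$$m_k=\sum_{i_1,\dots,i_k\in[n]}w_{i_1}\cdots w_{i_k}\,u_{\{i_1,\dots,i_k\}}\quad(k=1,2,3),\qquad \Gamma=m_1m_3-m_2^2.$$

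The squares in (5) cancel when two pairs of sets have the same union. Hence

$$\Gamma=\sum_{i,j,k,l}w_iw_jw_kw_l\,\big(\Delta_{\{i\},\{j,k,l\}}-\Delta_{\{i,j\},\{k,l\}}\big), \tag{8}$$

so Lemma 2.2 realizes $2\Gamma$.

**Lemma 4.1.** *On $\mathcal U$, every form in (5) satisfies $0\le\Delta_{S,S'}\le16\,\Gamma$.*

*Proof.* Consider polynomials in two 0-1 vectors $z,z'$, reduced to multilinear form, of degree at most four in each vector. Let $\mathcal E$ be the linear functional that sends $\prod_{i\in S}z_i\prod_{j\in S'}z_j'$ to $u_Su_{S'}$. If a polynomial $g$ involves only indices in some $W\in\mathcal W$, then (3) gives

$$\mathcal E(g)=\sum_{p,q\subseteq W}\pi_{W,p}\,\pi_{W,q}\,g(p,q),$$

where subsets are identified with their indicator vectors. Thus $\mathcal E(g)\ge0$ on $\mathcal U$ if $g$ is nonnegative and vanishes whenever $p=\emptyset$ or $q=\emptyset$.

Let $\delta_i=z_i-z_i'\in\{-1,0,1\}$. Expanding the square shows that

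$$2\Gamma=\mathcal E\big((w^Tz)(w^Tz')(w^T\delta)^2\big).$$

Because $w_i-2\sum_{j<i}w_j=1$, we also have

$$(w^T\delta)^2=\sum_iw_i\delta_i^2+2\sum_{j<i}w_iw_j(\delta_i^2+\delta_i\delta_j).$$

Therefore $2\Gamma$ is a sum, with coefficients at least one, of the numbers

$$\mathcal E(z_kz_l'\delta_i^2)\qquad\text{and}\qquad\mathcal E\big(z_kz_l'(\delta_i^2+\delta_i\delta_j)\big).$$

Each involves at most four indices and is nonnegative by the first paragraph. For $i\ne j$, the two terms $\mathcal E(z_iz_j'\delta_i^2)$ and $\mathcal E(z_jz_i'\delta_i^2)$ both equal $u_i(u_j-u_{ij})$. Hence

$$\Gamma\ge u_i(u_j-u_{ij})\ge0\qquad(i\ne j).$$

Now let $p,q$ be distinct nonempty subsets of $W$. After exchanging them if necessary, choose $i\in p\setminus q$ and $j\in q$. By (3), $\pi_{W,p}\le u_i$ and $\pi_{W,q}\le u_j-u_{ij}$. So each term in (5) lies between $0$ and $\Gamma$. □

Optimality enters only through the next lemma.

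**Lemma 4.2.** *If $\bar x$ is the unique minimizer of $F$, then $M(u)\ge\|u\|_\infty^2-16\beta\,\Gamma$ on $\mathcal U$.*

*Proof.* By (2), for every nonzero $z\in\{0,1\}^n$,

$$\sum_{i,j}M_{ij}z_iz_j=F(\bar x\oplus z)-F(\bar x)\ge1.$$

On $\mathcal U$ we have $0\le u_S\le u_i$ for $i\in S$. Apply the inequality to the indicator vector of $\{i\mid u_i^2>t\}$ and integrate over $t\ge0$. This gives

$$\sum_{i,j}M_{ij}\min(u_i,u_j)^2\ge\max_iu_i^2=\|u\|_\infty^2.$$

For $i\ne j$, Lemma 4.1 gives $0\le u_iu_j-\min(u_i,u_j)^2\le\Delta_{ij}\le16\Gamma$. Since $\sum_{i\ne j}|M_{ij}|\le\beta$, the result follows. □

**Theorem 4.3.** *From any instance $F$ of QIP one can construct in polynomial time an instance $G$ with $O(n^4)$ variables that has the following property. If $F$ has a unique minimizer $x^*$, then $y(x^*)$ is the unique minimizer of $G$, has value $F(x^*)$, is nondegenerate of index two, and satisfies the EGOC strictly.*

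*Consequently, QIP is NP-hard even when its optimal solution is unique, is nondegenerate of index two, and satisfies the EGOC strictly.*

*Proof.* For each $S\in\mathcal W$ with $|S|\ge3$, fix two-element sets $S^1,S^2$ whose union is $S$. Let $\theta=2\beta+n^2$ and

$$\Theta=-2\theta\sum_{i<j}w_iw_j\Delta_{ij}-2\sum_{|S|\ge3}\Delta_{S^1,S^2}.$$

Put

$$\tau=8\Big(\beta+2\theta\sum_{i<j}w_iw_j+2|\mathcal W|\Big),\qquad \Psi=M+\Theta+2\tau\Gamma.$$

By (8) and Lemma 2.2, this $\Psi$ arises from a polynomial $f$ that is constructed without knowing $x^*$. Define $G$ by (6). Its coefficients have polynomial bit length. We verify the hypotheses of Lemma 2.3 at $\bar x=x^*$.

On $\mathcal U$, Lemmas 4.1 and 4.2 and the choice of $\tau$ give $\Psi(u)\ge\|u\|_\infty^2$. This is the hypothesis of part (iii).

Next, expanding $\Theta$ gives

$$\Theta=\theta\sum_iw_i^2u_i^2-\theta m_1^2+2\theta\sum_{i<j}w_iw_ju_{ij}^2+2\sum_{|S|\ge3}\big(u_S^2-u_{S^1}u_{S^2}\big). \tag{9}$$

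A given pair lies in at most $n^2$ of the sets $S$, so $2\sum_S|u_{S^1}u_{S^2}|\le n^2\sum_{i<j}u_{ij}^2$. Together with (4), this yields

$$M+\Theta\ge\|u\|_2^2-\theta m_1^2\qquad\text{for all }u.$$

Hence $\Psi(u)\ge\|u\|_\infty^2$ on the subspace $m_1=m_2=0$, which has codimension two.

Finally, let $u$ be supported on $\{1\},\{1,2\},\{1,2,3\}$, with values $t_1,t_2,t_3$. Then

$$m_1=t_1,\qquad m_2=t_1+6t_2,\qquad m_3=t_1+36t_2+162t_3.$$

The equation $m_3=-m_1$ defines a two-dimensional subspace of such vectors. On it,

$$\Gamma=-m_1^2-m_2^2,\qquad t_2=\frac{m_2-m_1}{6},\qquad t_3=\frac{4m_1-6m_2}{162},$$

so $\|u\|_2^2\le-2\Gamma$. By (9),

$$M+\Theta=M_{11}t_1^2+6\theta t_2^2+2t_3^2\le6\theta\|u\|_2^2\le-12\theta\,\Gamma.$$

Thus $\Psi\le(2\tau-12\theta)\Gamma$ on this subspace, which is negative at nonzero points because $\tau>6\theta$. Lemma 2.3 now proves the first statement.

For an arbitrary $F$, the function $2^nF(x)+\sum_i2^{i-1}x_i$ has a unique minimizer, and that point minimizes $F$. This proves NP-hardness. □

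**Remark 1.** Adding the second objective of Example 1 on two new variables raises the index by one. It preserves nondegeneracy, uniqueness and the strict EGOC. So the hardness statements of Theorems 3.1 and 4.3 hold for every larger fixed index.

The algorithm of [13] selects a computable cone $\mathcal C\subseteq D_{N+1}$ and, for an instance with $N$ variables, first computes the bound

$$\sup\{t\mid L(\cdot,\lambda)-t\in\mathcal C\text{ for some }\lambda\}. \tag{P1}$$

We say that a cone or polytope has a *semidefinite lift of size $s$* if it is a linear image of a section of the cone of $s\times s$ positive semidefinite matrices. The section is linear for cones and affine for polytopes. Lee, Raghavendra and Steurer [11, Theorem 1.1] proved that every such lift of $\mathrm{conv}\{xx^T\mid x\in\{0,1\}^n\}$ has size $2^{\Omega(n^{2/13})}$. This gives a limitation that needs no complexity assumption.

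**Corollary 4.4.** *Let $N=\Theta(n^4)$ be the number of lifted variables above, and let $\mathcal C\subseteq D_{N+1}$ have a semidefinite lift of size $s$. Suppose that (P1) equals the optimal value for every instance with $N$ variables whose optimal solution is unique, is nondegenerate of index two, and satisfies the EGOC strictly. Then $s\ge2^{\Omega(N^{1/26})}$.*

*Proof.* Let $\mathcal P$ be the cone of quadratic functions on $\{0,1\}^n$ that have the form $x\mapsto g(y(x))$ with $g\in\mathcal C$. It is a linear image of a linear section of $\mathcal C$, so it has a lift of size $s$. All its members are nonnegative.

If $F$ has a unique minimizer, then the hypothesis applied to $G$ from Theorem 4.3 shows that $F-V(F)$ lies in the closure of $\mathcal P$. Positive multiples of these functions are dense among the quadratic functions with minimum zero. The latter generate all nonnegative quadratic functions on $\{0,1\}^n$, since $1=x_1+(1-x_1)$. Hence the dual cone $\mathcal P^*$ is the cone over $\mathrm{conv}\{xx^T\mid x\in\{0,1\}^n\}$.

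Write $\mathcal P=\Pi(\mathcal S\cap\mathcal L)$, where $\mathcal S$ is a positive semidefinite cone, $\mathcal L$ is a subspace and $\Pi$ is linear. By passing to a face of $\mathcal S$, we may assume that $\mathcal L$ contains a positive definite matrix. Conic duality then gives

$$\mathcal P^*=\{\mu\mid\Pi^T\mu\in\mathcal S+\mathcal L^\perp\}.$$

Since $\mathcal P$ is full-dimensional, $\mu$ is determined linearly by the component in $\mathcal S$. So $\mathcal P^*$ has a lift of size at most $s$, and [11] applies. □

**5. A polynomial-time algorithm.** It remains to show that the index two in Theorem 4.3 cannot be lowered. We use a matrix fact that follows from the S-lemma [16] and the two-cone geometry exploited in [10].

**Lemma 5.1.** *A copositive matrix $B$ with at most one negative eigenvalue is the sum of a positive semidefinite matrix and an entrywise nonnegative matrix.*

*Proof.* We may assume that $B=P-\xi\xi^T$ with $P\succeq0$, $\xi\ne0$ and $P\xi=0$. The set

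$$\Omega=\{z\mid\sqrt{z^TPz}<\xi^Tz\}$$

is a nonempty open convex cone. By copositivity, neither $\Omega$ nor $-\Omega$ meets the nonnegative orthant. Separation gives nonzero vectors $a,a'\ge0$ with $a^Tz\le0\le a'^Tz$ on $\Omega$.

The set $\{z\mid z^TBz\le0\}$ is the closure of $\Omega\cup-\Omega$, so $(a^Tz)(a'^Tz)\le0$ on it. Since $\xi^TB\xi<0$, the S-lemma gives $\mu\ge0$ with

$$\mu\,z^TBz\ge(a^Tz)(a'^Tz)\qquad\text{for all }z.$$

Taking $z=e$ shows that $\mu>0$. Hence $B-(aa'^T+a'a^T)/(2\mu)\succeq0$. □

Let $\mathcal Y$ be the set of pairs $(x,X)$ that satisfy $X\succeq xx^T$ and, for all $i$ and $j$,

$$X_{ij}\ge0,\qquad X_{ij}\le x_i,\qquad X_{ij}\ge x_i+x_j-1.$$

Define the concave function

$$\varphi(\lambda)=\min_{(x,X)\in\mathcal Y}\ \tfrac12\operatorname{tr}(QX)+c^Tx+\sum_i\lambda_i(X_{ii}-x_i).$$

The method of [13] solves a second conic problem over the exact optimal set of the first. We combine its two objectives and then round, so that approximate solutions suffice.

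**Algorithm 1.**

Step 1: Set $\eta=1/(256n^2\beta)$.

Step 2: Maximize $\varphi(\lambda)+\eta\,e^T\lambda$ over $[-\beta,\beta]^n$ to additive accuracy $\eta/4$.

Step 3: Round each entry of the result to the nearest integer, and call the rounded vector $\hat\lambda$.

Step 4: Find a solution $\hat x$ of $(Q+2\,\mathrm{Diag}(\hat\lambda))x=\hat\lambda-c$. Return $\hat\lambda$, $\hat x$ and $L(\hat x,\hat\lambda)$.

**Theorem 5.2.** *Suppose that a point $x^*$ of index at most one satisfies the EGOC. Then Algorithm 1 runs in polynomial time in the bit model and returns $\hat\lambda=\lambda(x^*)$ and the optimal value $V(F)$. If $x^*$ is nondegenerate, it also returns $\hat x=x^*$.*

*Proof.* The set $\mathcal Y$ is bounded and has a polynomial-time separation oracle. It contains a ball of inverse polynomial radius about $(e/2,\ ee^T/4+I/12)$. The ellipsoid method [9] therefore evaluates $\varphi$ to any prescribed accuracy and carries out Step 2 in polynomial time.

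Put $\lambda^*=\lambda(x^*)$, $H=H(x^*)$, $V=V(F)$ and $\sigma=e-2x^*$. The vector $\lambda^*$ is integral and lies in $[-\beta,\beta]^n$.

Each entry of $z=\sigma\circ(x-x^*)$ is $x_i$ or $1-x_i$. By (2) and Lemma 5.1, $L(x,\lambda^*)-V$ is a sum of squares of affine functions plus a nonnegative combination of the products $z_iz_j$. The linearization of each such term is nonnegative on $\mathcal Y$. Hence $\varphi(\lambda^*)=V$.

Let $\lambda$ be the vector found in Step 2, and let $t=\max\{0,\max_i(\lambda_i-\lambda_i^*)\}\le2\beta$. We claim that

$$\varphi(\lambda)\le V-\frac{t^2}{16\beta}.$$

For $t=0$ this follows from $\varphi(\lambda)\le L(x^*,\lambda)=V$. Otherwise, let $i$ attain the maximum and take $s=t/(8\beta)\le1/4$. Since $H_{ii}\le3\beta$,

$$\varphi(\lambda)\le L(x^*+s\sigma_ie_i,\lambda)=V+\tfrac12H_{ii}s^2-ts(1-s)\le V-ts+4\beta s^2,$$

which proves the claim.

Comparing $\lambda$ with $\lambda^*$ in Step 2 gives

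$$\frac{t^2}{16\beta}\le\eta\Big(e^T(\lambda-\lambda^*)+\frac14\Big)\le\eta\Big(nt+\frac14\Big).$$

Thus $(nt)^2\le(nt+\frac14)/16$, which forces $nt<\frac14$. The first inequality also gives $e^T(\lambda-\lambda^*)\ge-\frac14$. Therefore, for every $i$,

$$-\tfrac12<-\tfrac14-(n-1)t\le\lambda_i-\lambda_i^*\le t<\tfrac12.$$

So $\hat\lambda=\lambda^*$. The solutions in Step 4 form the set $x^*+\ker H$, and (2) completes the proof. □

**Remark 2.** For a fixed index, the exponentially large coefficients in Theorem 4.3 cannot be avoided unless NP = co-NP. Suppose that $\beta$ is polynomially bounded and that $x^*$ satisfies the EGOC with index at most a fixed $k$. Given $x^*$, the approximation scheme of Vavasis [18] estimates the minimum of $L(\cdot,\lambda(x^*))$ over $[0,1]^n$ within $1/3$ in polynomial time. This certifies that $F(x)>F(x^*)-1$ at all 0-1 points. Hence both upper and lower bounds on the optimal value have short certificates.

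**6. Concluding remarks.** For invertible Lagrangian Hessians, the positive definite condition of [7] cannot be relaxed by even one eigenvalue unless P = NP. This remains true for approximating max-cut on simple graphs, in contrast with the approximation scheme available for continuous problems [18].

Adding the EGOC of [13] allows exactly one negative eigenvalue, and the cone that achieves this is the familiar one given by semidefinite constraints and products of bound constraints. With two negative eigenvalues, the condition holds for a reformulation of every instance. The search for better computable cones proposed in [13] can therefore enlarge the solvable class, but no family with polynomial-size semidefinite lifts can cover all instances of index two that satisfy the condition.

We leave two questions open. The first is whether problems satisfying the EGOC with a fixed index $k\ge2$ can be solved in pseudo-polynomial time. The second concerns the quadratic growth in the number of variables in Theorem 3.1: we do not know whether it is necessary, or whether problems whose optimum is nondegenerate of index one admit a subexponential algorithm.
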